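# A CORRECT L∞ BOUND MAKES LEAST SQUARES DOMINATE OLS FOR EVERY CONVEX LOSS IN GAUSSIAN REGRESSION MODELS WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares under a correct, known bound on the $L_\infty$-norm of the coefficients is compared with ordinary least squares (OLS). The errors are Gaussian, the design is any full-rank matrix, and the coefficients have arbitrary magnitudes and independent uniform signs, over which risks and coverage are averaged. It is shown that the constrained estimator is at least as good as OLS for all convex losses, at every sample size and noise level. Moreover, every classical $t$- or $F$-confidence set keeps its level when it is recentred at this estimator. Both results rest on an exact symmetrization identity for inequality constraints. Conversely, a sign-invariant convex constraint that stays within a constant factor of OLS for all linear functions must be within a constant factor of a box. Among symmetric norms, only multiples of the $L_\infty$-norm do so in all dimensions.

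*Mathematics Subject Classification.* 62J05, 62J07, 62F30, 60E15.

*Key words and phrases.* linear regression, regularization, inequality constraints, convex order, confidence sets.

## 1. Introduction

A fitted regression model is rarely used for one purpose only. The same estimate serves to report single coefficients, to compare effects and to predict at new points. A method that is offered as a replacement for Ordinary Least Squares (OLS) should therefore be compared with it under many loss functions at once.

Dimovski and Stojkovska, [3], proposed least squares with $L_\infty$ regularization under the name Maximum Absolute Shrinkage Operator (MASO). They proved consistency, and they concluded from simulations that the method improves on OLS, especially when the regressors have comparable influence. Their work leaves open in what sense this is true, and whether the $L_\infty$-norm differs in this respect from the norms used by Ridge and LASSO.

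The first question is an instance of an old one: does a correct inequality constraint improve least squares? See, for example, [17]. For in-sample prediction error the answer is yes, because projections onto convex sets are contractions. For other losses it is often no. A correct constraint can increase the mean square error of a coordinate, [13], or of a linear function, [5], and tightening a correct constraint can increase even the prediction risk, [2]. The positive results known to us need special structure. They concern, for instance, coordinates under particular order restrictions, [10], [12], or at most two binding inequalities, [6]. For the box constraint, precise asymptotics are known when the design has independent Gaussian entries, [9], [19].

We show that for MASO this obstruction disappears when the signs of the coefficients are independent and uniform. If the errors are Gaussian and the bound is correct, then MASO dominates OLS for every convex loss, on average over the signs. It also preserves the level of the classical confidence sets. Full rank is the only condition on the design. The same holds for any number of linear inequality constraints, provided that they are independent and balanced in a sense defined below.

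We then prove that the box is essentially the only sign-invariant constraint with such a guarantee. In the same setting, Ridge and LASSO with a correct radius can multiply the mean square error of a coefficient by a factor proportional to the number of regressors.

The main new tool is an exact identity, valid for any error distribution. It replaces the constraint set by a random set that is symmetric about the true parameter. Its special case for cones is closely related to a classical partition theorem, [18], to face counts for projected cubes, [4], and to results on projections onto chambers of hyperplane arrangements, [11], [14]. Replacing one random constraint at a time parallels McDiarmid's comparison of random orientations with percolation, [15]. Once the set is symmetric, two known Gaussian inequalities can be applied.

Section 2 fixes notation and recalls those inequalities. Section 3 contains the identity, the domination theorems and their converses. Section 4 works out three examples, and Section 5 concludes.

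## 2. Preliminaries

Throughout, the data follow the model

$$y=X\beta+\epsilon, \tag{1}$$

where:

- $X=[\mathbf x_1,\dots,\mathbf x_n]^T$ is an $n\times p$ matrix of rank $p$, non-random unless stated otherwise, and $G=X^TX$,
- $\beta\in\mathbb R^p$ is the vector of coefficients, and
- $\epsilon$ has independent, identically distributed components with mean $0$ and variance $\sigma^2>0$.

The model is called *Gaussian* if the errors are normal. We write $|\cdot|$ for the Euclidean norm and $\Pi_C$ for the Euclidean projection onto a closed convex set $C$. The map $\Pi_C$ is 1-Lipschitz, and it is odd if $C=-C$.

For a closed convex set $K$, let

$$\hat\beta^K=\underset{b\in K}{\arg\min}\ |y-Xb|^2. \tag{2}$$

The choice $K=\mathbb R^p$ gives $\hat\beta^{ols}$. An $L_2$-ball gives Ridge, an $L_1$-ball gives LASSO, and their intersection gives Elastic Net. The cube $[-t,t]^p$ gives $\hat\beta^{maso}$, and its intersection with an $L_2$-ball gives the MASO-Ridge estimator of [3]. We always use this constrained form, with the radii fixed before the data are seen.

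Put $A=\sigma G^{-1/2}$ and $Z=\sigma^{-1}G^{-1/2}X^T\epsilon$. In the Gaussian model, $Z\sim\mathcal N(0,I_p)$. Since $|\epsilon-XAv|^2-\sigma^2|v-Z|^2$ does not depend on $v$, we have

$$\hat\beta^{ols}-\beta=AZ,\qquad \hat\beta^K-\beta=A\,\Pi_{A^{-1}(K-\beta)}(Z). \tag{3}$$

The next two lemmas are known. The proof of the first is the stochastic integral argument that goes back to Maurey, see [16]. A closely related comparison is due to Hargé, [8].

**Lemma 1.** *Let $Z\sim\mathcal N(0,I_k)$, and let $F:\mathbb R^k\to\mathbb R^k$ be 1-Lipschitz with $EF(Z)=0$. On a suitable probability space there is a random vector $N$ such that $E(N\mid Z)=0$ and $F(Z)+N\sim\mathcal N(0,I_k)$. Consequently, $EL(F(Z))\le EL(Z)$ for every convex $L:\mathbb R^k\to\mathbb R$.*

*Proof.* Let $B,B'$ be independent standard Brownian motions in $\mathbb R^k$, and take $Z=B_1$. For $s<1$, the map $F_s(x)=EF(x+\sqrt{1-s}\,Z)$ is smooth and 1-Lipschitz. Hence its Jacobian matrix $H_s$ at $B_s$ has operator norm at most 1. Since $F_0(0)=0$, Itô's formula gives $F(B_1)=\int_0^1H_s\,dB_s$. Define

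$$N=\int_0^1(I-H_sH_s^T)^{1/2}\,dB'_s .$$

Then $E(N\mid B)=0$, and $F(B_1)+N$ is standard normal by Lévy's characterization of Brownian motion. The last claim follows from Jensen's inequality. □

The second lemma is the version for odd maps of Gromov's waist theorem, [7]. It is the Gaussian case of Theorem 4.2 of Akopyan and Karasev, [1]. For $q=p$ it follows directly from $F(0)=0$.

**Lemma 2.** *Let $Z\sim\mathcal N(0,I_p)$, let $1\le q\le p$, and let $F:\mathbb R^p\to\mathbb R^q$ be continuous and odd. Then, for all $x>0$,*

$$P\{\operatorname{dist}(Z,F^{-1}(0))\le x\}\ge P\{\chi^2_q\le x^2\}.$$

The lemmas do not apply directly to (3). For MASO, the set $K-\beta$ is symmetric only when $\beta=0$.

## 3. Domination of OLS in constrained least-square optimization

### 3.1. Symmetrization of the constraints

We work with general interval constraints. Fix any vectors $d_1,\dots,d_m\in\mathbb R^p$, where $m$ may exceed $p$. Suppose that for each $j$ we are given a closed interval containing $d_j^T\beta$. Write its endpoints as $d_j^T\beta-\ell_j$ and $d_j^T\beta+r_j$, with *slacks* $\ell_j,r_j\in[0,\infty]$. The statistician knows the intervals but not the slacks.

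Let $\hat\beta$ be the least squares estimator under these $m$ constraints. Its error $\hat\beta-\beta$ equals

$$U(\ell,r)=\arg\min\left\{|\epsilon-Xu|^2:\ -\ell_j\le d_j^Tu\le r_j,\ j=1,\dots,m\right\}. \tag{4}$$

The minimizer exists and is unique, because $u=0$ is feasible and $X$ has full rank.

**Assumption 1.** *The pairs $(\ell_1,r_1),\dots,(\ell_m,r_m)$ and the vector $\epsilon$ are mutually independent. Each constraint is balanced, that is, $\ell_j$ and $r_j$ have the same distribution.*

No condition is placed on the dependence within a pair. For example, suppose that each $d_j^T\beta$ is reported by the cell that contains it, in a regular grid with an independent uniform offset. Then Assumption 1 holds for every fixed $\beta$. Our main case is the following one.

**Assumption 2.** *The estimator is MASO with bound $t>0$. The coefficients $\beta_1,\dots,\beta_p$ and the vector $\epsilon$ are mutually independent, and each $\beta_j$ has a symmetric distribution on $[-t,t]$.*

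This implies Assumption 1, with $d_j=e_j$, $\ell_j=t+\beta_j$ and $r_j=t-\beta_j$. It covers the *random sign model* $\beta_j=s_ja_j$, in which $a\in[-t,t]^p$ is fixed and arbitrary and the $s_j$ are independent uniform signs. Probabilities and expectations below include the randomness of the slacks.

**Lemma 3.** *Fix $\epsilon$, an index $k$, and all slacks except $\ell_k,r_k$. Let $v$ solve (4) with the $k$th constraint deleted. If $d_k^Tv\ge0$, then $U(\ell,r)$ does not depend on $\ell_k$. If $d_k^Tv\le0$, then it does not depend on $r_k$.*

*Proof.* Suppose that $d_k^Tv\ge0$. Let $v'$ solve (4) with $\ell_k$ replaced by $\infty$.

If $d_k^Tv'<r_k$, then $v'$ is a local minimizer of the convex problem without the $k$th constraint, so $v'=v$. Otherwise $d_k^Tv'=r_k\ge0$. In both cases $d_k^Tv'\ge0\ge-\ell_k$. Thus $v'$ is feasible in (4) for every value of $\ell_k$, and so $U(\ell,r)=v'$.

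The second statement follows by replacing $d_k$ with $-d_k$. □

**Theorem 1.** *Let Assumption 1 hold, with any error distribution. Then*

$$(\hat\beta-\beta,\ \epsilon)\overset{d}{=}(U(r,r),\ \epsilon). \tag{5}$$

*In particular, under Assumption 2,*

$$\hat\beta^{maso}-\beta\overset{d}{=}\arg\min\left\{|\epsilon-Xu|^2:\ |u_j|\le t-\beta_j,\ j=1,\dots,p\right\}.$$

*Proof.* Let $U^{(k)}$ solve (4) after the pair $(\ell_j,r_j)$ has been replaced by $(r_j,r_j)$ for all $j\le k$. Then $U^{(0)}=\hat\beta-\beta$ and $U^{(m)}=U(r,r)$.

The problems that define $U^{(k-1)}$ and $U^{(k)}$ differ only in the $k$th constraint. Condition on $\epsilon$ and on all pairs except the $k$th. This fixes the vector $v$ of Lemma 3, which is common to the two problems. By independence, it leaves the law of $(\ell_k,r_k)$ unchanged.

If $d_k^Tv\ge0$, the solution depends only on the upper slack. That slack is $r_k$ in both problems, so $U^{(k-1)}=U^{(k)}$.

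If $d_k^Tv<0$, the solution is a function $\psi$ of the lower slack alone. Then $U^{(k-1)}=\psi(\ell_k)$ and $U^{(k)}=\psi(r_k)$, and these have the same conditional law.

Hence $(U^{(k-1)},\epsilon)\overset{d}{=}(U^{(k)},\epsilon)$ for each $k$, which proves (5). □

The identity is simplest for regressors of equal influence, that is, when $|\beta_j|=t$ for all $j$. Then $t-\beta_j$ is $0$ or $2t$, each with probability $1/2$. So MASO errs, in distribution, exactly like an estimator that is told a random half of the coefficients and confines each remaining error to $[-2t,2t]$.

### 3.2. Properties of the constrained estimator

Let $J=\{j:r_j=0\}$. Denote by $\hat\beta^{or}$ the *oracle* least squares estimator under the equality constraints $d_j^Tb=d_j^T\beta$, $j\in J$. In the random sign model, this oracle learns each coefficient of magnitude $t$ independently with probability $1/2$, and applies OLS to all the others.

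**Theorem 2.** *Let the model be Gaussian and let Assumption 1 hold. Then, for every convex function $L:\mathbb R^p\to\mathbb R$,*

$$EL(\hat\beta-\beta)\ \le\ EL(\hat\beta^{or}-\beta)\ \le\ EL(\hat\beta^{ols}-\beta). \tag{6}$$

*Under Assumption 2 we also have, for every $c\ne0$,*

$$E\big(c^T(\hat\beta^{maso}-\beta)\big)^2<\sigma^2c^TG^{-1}c. \tag{7}$$

*Proof.* By Theorem 1 we may replace $\hat\beta-\beta$ by $U(r,r)$. Condition on $r$, which is independent of $Z$, and put

$$C=\{v:|d_j^TAv|\le r_j\text{ for all }j\},\qquad V=\{v:d_j^TAv=0\text{ for all }j\in J\}.$$

The set $C$ is closed, convex and symmetric, and it lies in the subspace $V$. As in (3),

$$U(r,r)=A\,\Pi_C(Z),\qquad\hat\beta^{or}-\beta=A\,\Pi_V(Z). \tag{8}$$

Since $C\subset V$, we have $\Pi_C(Z)=\Pi_C(\Pi_VZ)$. The vector $\Pi_VZ$ is standard normal in $V$. The restriction of $\Pi_C$ to $V$ is an odd 1-Lipschitz map of $V$ into itself, so it has Gaussian mean zero. Lemma 1, applied in $V$ to the convex function $v\mapsto L(Av)$, gives the first inequality in (6) conditionally on $r$. The second follows from Jensen's inequality, because $E(Z\mid\Pi_VZ)=\Pi_VZ$. Averaging over $r$ proves (6).

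For (7), apply Lemma 1 in $\mathbb R^p$ to $F=\Pi_C$. Conditionally on $r$, we obtain

$$\sigma^2c^TG^{-1}c=E\big(c^TA\,\Pi_C(Z)\big)^2+E(c^TAN)^2.$$

Under Assumption 2 the set $C$ is bounded. If the last term vanished, the bounded variable $c^TA\,\Pi_C(Z)$ would have a nondegenerate normal distribution, which is impossible. So that term is positive for every $r$, and (7) follows. □

Inequality (7) says that the mean square error matrix of MASO lies strictly below the Gauss–Markov matrix $\sigma^2G^{-1}$. Every coefficient, every contrast and the estimated response at every nonzero point are improved at the same time.

Coverage probabilities are not risks of convex losses, so they need a separate argument. For $n>p$, let $\hat\sigma^2=|y-X\hat\beta^{ols}|^2/(n-p)$. For a $q\times p$ matrix $M$ of rank $q$, put

$$Q_M(u)=(Mu)^T(MG^{-1}M^T)^{-1}Mu .$$

The classical confidence set for $M\beta$ is based on the fact that $Q_M(\hat\beta^{ols}-\beta)/(q\hat\sigma^2)$ has the $F_{q,n-p}$ distribution.

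**Theorem 3.** *Let the model be Gaussian, let $n>p$, and let Assumption 1 hold. Then, for every such $M$ and every $x>0$,*

$$P\left\{\frac{Q_M(\hat\beta-\beta)}{q\hat\sigma^2}\le x\right\}\ \ge\ P\{F_{q,n-p}\le x\}.$$

*Thus every classical $t$-interval and $F$-ellipsoid has at least its nominal coverage when its centre is moved from $M\hat\beta^{ols}$ to $M\hat\beta$.*

*Proof.* The statistic $\hat\sigma$ is a function of $\epsilon$. By (5) and (8), we may therefore replace $(\hat\beta-\beta,\hat\sigma)$ by $(A\,\Pi_C(Z),\hat\sigma)$. Here $Z$, $\hat\sigma$ and $r$ are independent.

The matrix $R=(MG^{-1}M^T)^{-1/2}MG^{-1/2}$ satisfies $RR^T=I_q$. Hence, for fixed $r$, the map $F=R\,\Pi_C$ is odd and 1-Lipschitz, and

$$Q_M(A\,\Pi_C(Z))=\sigma^2|F(Z)|^2\le\sigma^2\operatorname{dist}(Z,F^{-1}(0))^2 .$$

By Lemma 2, the conditional probability of the event, given $r$ and $\hat\sigma$, is at least the value of the $\chi_q^2$ distribution function at $xq\hat\sigma^2/\sigma^2$. The expectation of that value is $P\{F_{q,n-p}\le x\}$. □

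The random signs can be moved from the coefficients to the design. Call a function or a set *sign-invariant* if it is unchanged by all sign changes of the coordinates.

**Corollary 1.** *Let the errors be Gaussian. Let $X$ be random, independent of $\epsilon$, and of rank $p$ almost surely. Suppose that its law is unchanged when any column changes sign. Then, for every fixed $\beta\in[-t,t]^p$ and every sign-invariant convex $L\ge0$,*

$$EL(\hat\beta^{maso}-\beta)\le EL(\hat\beta^{ols}-\beta).$$

*If $n>p$, the $t$-interval for each $\beta_j$ keeps its level when it is centred at $\hat\beta_j^{maso}$.*

*Proof.* Write $u(X,\beta)$ for the MASO error. Let $S$ be a diagonal matrix of independent uniform signs, independent of $(X,\epsilon)$. Then $u(XS,S\beta)=Su(X,\beta)$ and $(XS,S)\overset{d}{=}(X,S)$. Hence

$$EL(u(X,\beta))=EL(u(XS,S\beta))=EL(u(X,S\beta)).$$

Now apply Theorem 2 conditionally on $X$. The same argument works with Theorem 3, because $\hat\sigma$ and $(G^{-1})_{jj}$ do not change when $X$ is replaced by $XS$. □

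For non-Gaussian errors, (7) survives asymptotically. The design condition below follows from the conditions of the consistency theorem in [3].

**Corollary 2.** *Let $p$ and the error distribution in (1) be fixed, and let $\max_i\mathbf x_i^TG^{-1}\mathbf x_i\to0$ as $n\to\infty$. There is a sequence $\delta_n\to0$ such that, for all constraints satisfying Assumption 1 and all $c$,*

$$E\big(c^T(\hat\beta-\beta)\big)^2\le(1+\delta_n)^2\sigma^2c^TG^{-1}c .$$

*Proof.* By the Lindeberg theorem, $Z$ converges in distribution to $\mathcal N(0,I_p)$. Also $E|Z|^2=p$. Hence $Z$ can be coupled with a standard normal vector $Z^*$, independently of the slacks, so that $\delta_n^2=E|Z-Z^*|^2\to0$. Theorem 1 and (8) do not use normality, and

$$|c^TA\,\Pi_C(Z)-c^TA\,\Pi_C(Z^*)|\le|Ac|\,|Z-Z^*|.$$

Lemma 1 gives $E(c^TA\,\Pi_C(Z^*))^2\le|Ac|^2=\sigma^2c^TG^{-1}c$. The triangle inequality in $L^2$ completes the proof. □

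### 3.3. Necessity of the box and of symmetry

Let $K\subset\mathbb R^p$ be a sign-invariant convex body, that is, a sign-invariant compact convex set with nonempty interior. Define its *inflation factor* by

$$\Gamma(K)=\sup\frac{E\big(c^T(\hat\beta^K-\beta)\big)^2}{\sigma^2c^TG^{-1}c}.$$

The supremum runs over all Gaussian models (1), all $c\ne0$ and all $a\in K$, where $\beta_j=s_ja_j$ with independent uniform signs. The constraint is thus always correct.

We have $1\le\Gamma(K)\le p$. The lower bound follows from Fatou's lemma with $a=0$ and $\sigma\to0$. The upper bound follows from (3), since projection onto a convex set containing $0$ does not increase length. By Theorem 2, $\Gamma(B)=1$ for every box $B=\prod_j[-t_j,t_j]$.

Let $D(K)$ be the least $\lambda$ such that $B\subset K\subset\lambda B$ for some box $B$.

**Theorem 4.**

(a) *In every dimension, every sign-invariant convex body satisfies*

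$$\Gamma(K)\ge\frac{D(K)}{12800}.$$

(b) *Let $\|\cdot\|$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, and let $K_p$ be its unit ball in $\mathbb R^p$. If $\|\cdot\|$ is a multiple of the $L_\infty$-norm, then $\Gamma(K_p)=1$ for all $p$. Otherwise $\Gamma(K_p)\to\infty$.*

*Proof.* (a) Let $\|\cdot\|$ be the norm with unit ball $K$. It is nondecreasing in the absolute value of each coordinate. Rescaling the coordinates changes neither $\Gamma(K)$ nor $D(K)$, so we may assume that $\|e_j\|=1$ for all $j$. The smallest box containing $K$ is then $[-1,1]^p$, and therefore $D=D(K)=\|(1,\dots,1)\|$.

Since $\Gamma(K)\ge1$, we may assume that $D\ge12800$. Put $\tau=16/D$ and $\rho=\sqrt{128/D}\le0.1$.

First we find a coordinate on which the constraint acts strongly. Let $W\sim\mathcal N(0,\tau^2I_p)$, $b^0=\Pi_K(W)$ and $g=W-b^0$. Then

$$g^T(b-b^0)\le0\quad\text{for all }b\in K. \tag{9}$$

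The vector $(E|b_j^0|)_j$ lies in $K$, by convexity and sign invariance. So there is a non-random index $i$ with $E|b_i^0|\le1/D$.

Next take $a=c=e_i$ and $\sigma=1$. Let $X$ be diagonal, with $X_{ii}=1/\rho$ and $X_{jj}=1/\tau$ for $j\ne i$. The OLS estimator can be realized as

$$\hat\beta_j^{ols}=W_j\ \ (j\ne i),\qquad\hat\beta_i^{ols}=\eta=s_i+\rho Z',$$

where $Z'$ is standard normal and $W,s_i,Z'$ are independent. The estimator $\hat b=\hat\beta^K$ minimizes

$$\rho^{-2}(b_i-\eta)^2+\tau^{-2}\sum_{j\ne i}(b_j-W_j)^2$$

over $K$. Compare $\hat b$ with $b^0$, using $(\hat b_j-W_j)^2-(b_j^0-W_j)^2\ge-2g_j(\hat b_j-b_j^0)$. This gives

$$-\frac2{\tau^2}\sum_{j\ne i}g_j(\hat b_j-b_j^0)\le\frac{(b_i^0-\eta)^2}{\rho^2}. \tag{10}$$

Now apply (9) to $\hat b$, after giving its $i$th coordinate the sign of $g_i$. We obtain

$$|g_i|\big(|\hat b_i|-|b_i^0|\big)\le-\sum_{j\ne i}g_j(\hat b_j-b_j^0). \tag{11}$$

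Consider the event that $|b_i^0|\le4/D$, $|W_i|\ge8/D$ and $|Z'|\le1$. By Markov's inequality and independence, its probability is at least $(0.617-0.25)\cdot0.682>1/4$. On this event $|g_i|\ge4/D$, so (10) and (11) yield

$$|\hat b_i|\le\frac4D+\frac{\tau^2}{2|g_i|\rho^2}\Big(1+\rho+\frac4D\Big)^2\le\frac4D+\frac{1.11^2}{4}<\frac12 .$$

Since $|\beta_i|=1$, we get $E(\hat b_i-\beta_i)^2\ge1/16$. The OLS variance is $\rho^2$. Hence $\Gamma(K)\ge D/2048$ in this case, which proves (a).

(b) The first claim has already been shown. For the second, normalize $\|e_1\|=1$. Since the norm is not the $L_\infty$-norm, there is a $k$ with

$$\theta=1/\|e_1+\dots+e_k\|<1.$$

No point of $K_p$ has $k$ coordinates larger than $\theta$ in absolute value.

Put $h=\sqrt{\log p}$. Take $a=c=e_1$, $\sigma=1$ and $X=\operatorname{diag}(\sqrt h,1,\dots,1)$. Then $\hat\beta_1^{ols}=s_1+Z_1/\sqrt h$, and $\hat\beta_j^{ols}=Z_j$ for $j\ge2$.

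Let $\hat b=\hat\beta^{K_p}$ and $g=G(\hat\beta^{ols}-\hat b)$. Optimality gives $g^T(b-\hat b)\le0$ for all $b\in K_p$. Choose $b$ by exchanging coordinates $1$ and $j$ of $\hat b$ and then giving them the signs of $g_1$ and $g_j$. It follows that

$$\big(|g_1|-|g_j|\big)\big(|\hat b_1|-|\hat b_j|\big)\ge0. \tag{12}$$

With probability tending to one, $|Z_1|/\sqrt h\le1/2$ and at least $k$ of the variables $|Z_2|,\dots,|Z_p|$ exceed $h+1$. For one of these indices, $|\hat b_j|\le\theta$, and hence $|g_j|\ge h$. There are now two cases.

- If $|\hat b_1|\le\theta$, then $|\hat b_1-\beta_1|\ge1-\theta$.
- If $|\hat b_1|>\theta$, then (12) gives $|g_1|\ge h$. This means that $|\hat\beta_1^{ols}-\hat b_1|\ge1$, so $|\hat b_1-\beta_1|\ge1/2$.

The OLS variance is $1/h$. Therefore

$$\Gamma(K_p)\ge(1-o(1))\min\{1-\theta,1/2\}^2\sqrt{\log p}\longrightarrow\infty. \qquad\square$$

For the LASSO ball, $D(K)=p$. Since $\Gamma(K)\le p$, the linear dependence on $D(K)$ in part (a) cannot be improved. Part (b) covers Ridge, and it covers Elastic Net and MASO-Ridge with fixed radii.

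For identically distributed coefficients, the symmetry in Assumption 2 is also necessary.

**Theorem 5.** *Let the coefficients be independent, independent of the errors, and have a common law $\pi$ on $[-t,t]$. If $\pi$ is not symmetric, there are $\sigma,\kappa>0$ with the following property. For every $p$, in the Gaussian model with $X=I_p$ and $c=(1,\dots,1)^T$,*

$$E\big(c^T(\hat\beta^{maso}-\beta)\big)^2\ge\kappa\,p\cdot\sigma^2c^TG^{-1}c .$$

*Hence MASO dominates OLS for all convex losses, in all Gaussian models, if and only if $\pi$ is symmetric.*

*Proof.* For $X=I_p$, MASO truncates each $y_j$ to $[-t,t]$. Each coordinate of the error has mean

$$\mu(\sigma)=E\big(\sigma Z_1-(t+\beta_1)\big)_+-E\big(\sigma Z_1-(t-\beta_1)\big)_+ .$$

Differentiation gives

$$\sqrt{2\pi}\,\mu'(\sigma)=Ee^{-(t+\beta_1)^2/(2\sigma^2)}-Ee^{-(t-\beta_1)^2/(2\sigma^2)}.$$

If $\mu$ vanished identically, then $(t+\beta_1)^2$ and $(t-\beta_1)^2$ would have the same Laplace transform. As $t\pm\beta_1\ge0$, the law of $\beta_1$ would then be symmetric. So $\mu(\sigma)\ne0$ for some $\sigma$.

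For this $\sigma$, the mean square error is at least $p^2\mu(\sigma)^2$, while $\sigma^2c^TG^{-1}c=p\sigma^2$. Take $\kappa=\mu(\sigma)^2/\sigma^2$. The last statement follows from this and Theorem 2. □

## 4. Examples

The numbers in this section are computed from exact formulas, without simulation. The errors are Gaussian throughout.

**Example 1.** *Let $p\ge2$ and $G=n\Sigma$ with $\Sigma_{ij}=2^{-|i-j|}$, which is the correlation structure used in [3]. Let $|\beta_j|=t$ for all $j$, with independent uniform signs.*

The oracle estimates the coefficients in a uniformly random subset $T$. Suppose that $j\in T$, and that its nearest neighbours in $T$ on the two sides are at distances $k$ and $l$. The Markov structure of $\Sigma$ gives

$$\big((\Sigma_{TT})^{-1}\big)_{jj}=1+\frac1{4^k-1}+\frac1{4^l-1},$$

where a missing neighbour contributes $0$. On each side, the distance $k$ has probability at most $2^{-k}$, and $\sum_{k\ge1}2^{-k}/(4^k-1)<0.186$. Theorem 2 now gives Table 1.

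| Coefficient | OLS | MASO, upper bound | Ratio, upper bound |
|---|---|---|---|
| $j=1$ or $j=p$ | $4/3$ | $0.593$ | $0.445$ |
| $1<j<p$ | $5/3$ | $0.686$ | $0.412$ |

Table 1: Mean square errors in units of $\sigma^2/n$ (Example 1)

So MASO more than halves the mean square error of each coefficient, at every noise level.

The comparison with the oracle is sharp. As $\sigma\to0$, the set $C$ in (8) increases to $V$. By dominated convergence, the ratio of the MASO and oracle mean square errors then tends to 1.

**Example 2.** *Let $X=I_p$ and $\beta=\pm(t,\dots,t)^T$, with one common random sign.*

Each coefficient is symmetric, but the coefficients are dependent. Given the positive sign, $(\hat\beta_j^{maso}-\beta_j)/\sigma\to\min\{Z_j,0\}$ in $L^2$ as $\sigma\to0$. For the sum of the coefficients, the ratio of the MASO and OLS mean square errors therefore tends to

$$\frac12+\frac{p-1}{2\pi}.$$

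This exceeds 1 for $p\ge5$, and it is about $1.61$ for $p=8$. It is the known failure under orthant restrictions, [5]. Thus independence cannot be dropped, and Theorem 2 does not hold for each sign pattern separately.

**Example 3.** *Let $X=I_p$, $\sigma=1$ and $\beta=\pm\sqrt p\,e_1$, with a uniform sign. Give both Ridge and MASO the exact radius $\sqrt p$.*

Ridge returns $y\min\{1,\sqrt p/|y|\}$, and $|y|^2/p\to2$ in probability. Its absolute error in the first coefficient, divided by $\sqrt p$, thus tends to $1-2^{-1/2}$. For large $p$, the mean square error of that coefficient exceeds $0.085\,p$, and the coverage of any interval of fixed length centred at the Ridge estimate tends to zero. For OLS the mean square error is 1, and for MASO it is less than 1 by (7).

## 5. Conclusions

In Gaussian regression with a full-rank design, independent balanced interval constraints never increase the risk of least squares under a convex loss. They also preserve the level of the classical confidence sets. For MASO with a correct bound and independent symmetric coefficients, this gives a finite-sample form of the advantage over OLS reported in [3]. No other symmetric norm has this property in all dimensions, even up to a constant factor.

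For a fixed design, the guarantees for MASO are averages over the signs, and Example 2 shows that this cannot be avoided. They also require a bound that is fixed in advance and contains the true coefficients. They do not cover a penalty chosen by cross-validation. It remains to determine how much is lost when the bound is estimated, and what holds for non-Gaussian errors when $p$ grows with $n$.
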